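# Sharp Pixelwise Convergence Rates for the Dual Block-Coordinate Forward-Backward Algorithm on Signals, Images and Video Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract** The dual block-coordinate forward-backward algorithm computes the proximity operator of a sum of convex functions composed with linear operators. Its known guarantees use global norms and deteriorate as the data grow. We determine its worst-case error at a single pixel. The coupling terms are assumed Lipschitz and local, and the preconditioners are bounded and act term by term. Each term is activated at least once and at most a fixed number of times per sweep, in any order. On an $N_1\times\dots\times N_d$ grid with some side at least 4, the worst-case squared error after $k$ sweeps is, up to constant factors, the inverse of $\sum_{l\le k}\prod_p\min(N_p,\sqrt l)^{-1}$. For signals and images, a given pixelwise accuracy is thus reached after a number of sweeps independent of the size. For an $N\times N\times T$ video with $\log N\le T\le N^2$, a small fixed accuracy requires, in the worst case, a number of sweeps proportional to the number of voxels. When the terms also have $\alpha$-Hölder gradients, size-independent convergence holds if and only if $\alpha\ge(d-2)/(d+2)$. For Lipschitz terms on a general graph of bounded degree, the time-averaged error at a site vanishes uniformly if and only if the graph is recurrent. Finally, size-independent convergence is shown to fail for motion-compensated $\ell_1$ regularization with a range constraint.

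**Keywords** Proximity operator · Duality · Block-coordinate approach · Pointwise convergence · Recurrence · Video processing

## 1 Introduction

Many restoration methods repeatedly evaluate the proximity operator of a sum of nonsmooth terms, each involving a few neighboring pixels. This operator has no closed form and is approximated by an inner loop. Since an isolated error produces a visible artifact, one would like to know how many passes over the data make *every* pixel accurate, and how this number grows with the size of the data.

Abboud, Chouzenoux, Pesquet, Chenot and Laborelli [1] designed for this task a preconditioned block-coordinate forward-backward algorithm acting on the dual problem. They proved its convergence for semi-algebraic functions and bounded dual iterates, with problem-dependent rates, and applied it to video restoration. Related distributed methods appear in [2, 14]. The complexity theory of such methods [6, 7, 11, 18] bounds the dual gap after $k$ sweeps by a multiple of $\rho^2/k$, where $\rho$ is a diameter in the dual space. As $\rho^2$ is in general proportional to the number of pixels, these bounds guarantee no accuracy at a given pixel until $k$ exceeds that number.

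Local behavior has been studied from other angles. The sensitivity of a minimizer to distant data is considered in [12] for total variation, and in [15, 16] for smooth programs. Polynomial bounds in the number of vertices are obtained in [3] for the oscillation of coordinatewise $\ell^p$-energy minimization. The closest work in method is that of Gallay and Slijepčević [9]. They use a local energy balance to show that dissipative partial differential equations converge on time average to the set of equilibria in dimension at most two, which can fail in higher dimension.

Our main result, Theorem 1, gives the exact order of the worst-case pixelwise error of the last iterate, for Lipschitz local terms and under the activation and preconditioning rules of Sect. 3. For $N\ge4$, it yields the following orders.

| Data | Worst-case squared error at a pixel after $k$ sweeps |
|---|---|
| Signal of length $N$ | $\min(k^{-1/2},\,N/k)$ |
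| $N\times N$ image | $\min(1/\log(1+k),\,N^2/k)$ |
| $N\times N\times T$ video, $\log N\le T\le N^2$ | $\min(1,\,N^2T/k)$ |

The upper bound needs neither smoothness, semi-algebraicity nor a comparison principle. The lower bound holds for all admissible orders and preconditioners at once. It is not due to a finite speed of propagation: it applies to raster scans, which cross the whole grid in one sweep, and to values of $k$ far above the diameter. Theorem 2 identifies the smoothness that restores size independence, and Theorem 3 treats general graphs.

The proof of the upper bound combines a local energy balance, as in [9], with weights that widen backward in time, as in the parabolic estimates of Aronson [4] and Struwe [17]. Convexity then turns the resulting monotonicity into a Riccati inequality, which controls the last iterate. The series obtained is an analogue of the volume test for recurrence [10].

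Section 2 states the problem and Sect. 3 describes the algorithm. The bounds are proved in Sect. 4. Section 5 applies them to the regularizer of [1], and Sect. 6 concludes.

## 2 Problem Statement

### 2.1 Optimization Background

All spaces are Euclidean. We write $\Gamma_0$ for the class of proper lower-semicontinuous convex functions, $\psi^*$ for the conjugate of $\psi$, and $\iota_E$ for the indicator function of $E$. If $h$ is convex and 1-Lipschitz, then $\operatorname{dom}h^*$ lies in the closed unit ball. If $\psi$ is convex with a 1-Lipschitz gradient, then [5]

$$\tfrac12\|\nabla\psi(z)-\nabla\psi(z')\|^2\le\psi(z)-\psi(z')-\langle\nabla\psi(z')\mid z-z'\rangle\le\tfrac12\|z-z'\|^2.\tag{1}$$

For a function $\theta$ on the vertices of a graph, $\mathcal D(\theta)$ denotes the sum of $(\theta_v-\theta_{v'})^2$ over the edges. An infinite connected graph of bounded degree is recurrent or transient according to the type of its simple random walk. We use the following standard facts [13, 19].

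- If the graph is transient, each vertex $o$ admits $\kappa>0$ such that $\mathcal D(\theta)\ge\kappa\theta_o^2$ for all finitely supported $\theta$.
- If it is recurrent, then for each finite set $U$ there are finitely supported $\theta$ with values in $[0,1]$, equal to 1 on $U$, with $\mathcal D(\theta)$ arbitrarily small.

### 2.2 Minimization Problem

Let $G$ be a finite bipartite graph whose vertices are *sites* $i\in I$ and *terms* $j\in J$. Adjacency is written $i\sim j$, and every term has a neighbor. Each site carries a vector $x_i$. Given data $\tilde x$, we seek

$$\hat x=\operatorname*{argmin}_x\ \sum_{i\in I}\Big(f_i(x_i)+\tfrac12\|x_i-\tilde x_i\|^2\Big)+\sum_{j\in J}h_j(A_jx),\qquad A_jx=\sum_{i\sim j}A_{ji}x_i.\tag{2}$$

We set $Ax=(A_jx)_{j\in J}$, and fix an integer $\Delta\ge2$ and an exponent $\alpha\in[0,1[$.

**Assumption 1**

1. The degrees of $G$ are at most $\Delta$, and $\|A_{ji}\|\le1$.
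2. Each $f_i$ belongs to $\Gamma_0$. Each $h_j$ is convex and 1-Lipschitz.
3. If $\alpha>0$, each $h_j$ is differentiable and $\|\nabla h_j(z)-\nabla h_j(z')\|\le2\|z-z'\|^\alpha$.

The main case is $\alpha=0$, which covers norms. Other values of the numerical constants are reduced to these by rescaling $x$ and the arguments of the $h_j$.

**Definition 1** Let $Q=\prod_{p=1}^d\{1,\dots,N_p\}$. A *grid problem* on $Q$ is a problem (2) satisfying Assumption 1, with $I=Q$, in which two sites adjacent to a common term are at $\ell_\infty$ distance at most $\Delta$.

Set $\psi_i=(f_i+\frac12\|\cdot-\tilde x_i\|^2)^*$. Its gradient $\operatorname{prox}_{f_i}(\tilde x_i+\cdot)$ is 1-Lipschitz. The dual objective is

$$\Phi(y)=\sum_i\psi_i\big(-(A^\top y)_i\big)+\sum_jh_j^*(y_j).$$

Since the $h_j$ are finite everywhere, $\hat x$ is characterized by the existence of $\hat y$ such that

$$\hat x_i=\operatorname{prox}_{f_i}\big(\tilde x_i-(A^\top\hat y)_i\big),\qquad\hat y_j\in\partial h_j(A_j\hat x).\tag{3}$$

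## 3 Optimization Method

Start from $y^0$ with $\|y_j^0\|\le1$ for all $j$. Iteration $n$ activates a set $J_n\subset J$:

$$
\begin{aligned}
x_i^n&=\operatorname{prox}_{f_i}\big(\tilde x_i-(A^\top y^n)_i\big)&&(i\in I),\\
y_j^{n+1}&=\operatorname*{argmin}_y\ h_j^*(y)-\langle A_jx^n\mid y\rangle+\frac1{2\gamma_n}\|y-y_j^n\|_{B_{j,n}}^2&&(j\in J_n),\\
y_j^{n+1}&=y_j^n&&(j\notin J_n).
\end{aligned}\tag{4}
$$

Fix $\varepsilon\in\,]0,\Delta^{-2}]$ and an integer $K\ge1$. A run of (4) is *admissible* if it satisfies the following conditions.

**Assumption 2**

1. $\gamma_n\in[\varepsilon,2-\varepsilon]$, and $B_{j,n}$ is symmetric with $0\prec B_{j,n}\preceq\varepsilon^{-1}\mathrm{Id}$.
2. $\|\sum_{j\in J_n}A_j^\top\delta_j\|^2\le\sum_{j\in J_n}\|\delta_j\|^2_{B_{j,n}}$ for all $(\delta_j)_{j\in J_n}$.
3. There are integers $0=n_0<n_1<\cdots$ such that each term is activated at least once and at most $K$ times during each *sweep* $n_{k-1}\le n<n_k$.

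**Remark 1** The algorithm of [1] with a quasi-cyclic rule has this form when its blocks are sums of local terms and its preconditioners are diagonal, as in its experiments. Parallel updates and raster scans are also covered. The length of a sweep is unrestricted, and all choices may be adaptive.

Set $z^n=-A^\top y^n$ and $\delta^n=y^{n+1}-y^n$. Let $\beta_j^n=\|\delta_j^n\|_{B_{j,n}}$ for $j\in J_n$, and $\beta_j^n=0$ otherwise. By Assumption 2.2, $\|A_j^\top\delta_j^n\|\le\beta_j^n$. The optimality condition in (4) is

$$A_jx^n-\gamma_n^{-1}B_{j,n}\delta_j^n\in\partial h_j^*(y_j^{n+1})\qquad(j\in J_n).\tag{5}$$

Whenever $\Phi(y^n)$ is finite, (1) and (5) give

$$
\begin{aligned}
\psi_i(z_i^{n+1})-\psi_i(z_i^n)&\le-\langle x_i^n\mid(A^\top\delta^n)_i\rangle+\tfrac12\|(A^\top\delta^n)_i\|^2,\\
h_j^*(y_j^{n+1})-h_j^*(y_j^n)&\le\langle A_jx^n\mid\delta_j^n\rangle-\gamma_n^{-1}(\beta_j^n)^2.
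\end{aligned}\tag{6}
$$

Summing, and using $\gamma_n^{-1}\ge\frac12+\frac\varepsilon4$, we obtain

$$\Phi(y^{n+1})\le\Phi(y^n)-\frac\varepsilon4\sum_j(\beta_j^n)^2.\tag{7}$$

## 4 Convergence Analysis

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $\Delta,K,\varepsilon,\alpha$, and on the dimension $d$ or the exponent $a$ when these occur. We set

$$\nu=\frac{1-\alpha}{1+\alpha}\in\,]0,1].$$

### 4.1 Local Energy Estimates

Fix $\hat y$ as in (3), and set $\hat z=-A^\top\hat y$, $u^n=x^n-\hat x$ and $w^n=y^n-\hat y$. The dual gap is the sum of the nonnegative local energies

$$
\begin{aligned}
e_i^n&=\psi_i(z_i^n)-\psi_i(\hat z_i)-\langle\hat x_i\mid z_i^n-\hat z_i\rangle,\\
e_j^n&=h_j^*(y_j^n)-h_j^*(\hat y_j)-\langle A_j\hat x\mid w_j^n\rangle.
\end{aligned}
$$

They satisfy

$$e_i^n\ge\tfrac12\|u_i^n\|^2,\qquad\text{and}\qquad e_j^n\ge c\|w_j^n\|^{1+1/\alpha}\ \text{ if }\alpha>0.\tag{8}$$

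The first bound is (1). The second follows by conjugating the inequality $h_j(A_j\hat x+z)\le h_j(A_j\hat x)+\langle\hat y_j\mid z\rangle+2\|z\|^{1+\alpha}$.

When a sweep $k\ge1$ is under consideration, $u,w,e$ denote values at iteration $n_k$, and $\sigma_j^2$ is the sum of $(\beta_j^n)^2$ over that sweep. For a weight $\theta:I\cup J\to[0,+\infty[$, let $\omega_v$ be the oscillation of $\theta$ on the ball of radius 2 around $v$ in $G$. Define

$$E_\theta(k)=\sum_v\theta_v^2e_v,\qquad D_\theta(k)=\sum_j\theta_j^2\sigma_j^2,\qquad R_\theta(k)=\sum_i\omega_i^2\|u_i\|^2+\sum_j\omega_j^2\sigma_j^2.$$

**Lemma 1** *Under Assumptions 1 and 2, for every $k\ge1$, the quantities $\|u_i\|,\|w_j\|,\sigma_j,e_v$ are at most $C$, and*

$$E_\theta(k)\le C\sum_j\theta_j^2\|w_j\|\sum_{j':\,\operatorname{dist}(j,j')\le2}\sigma_{j'}+\sum_{i\sim j}|\theta_j^2-\theta_i^2|\,\|u_i\|\,\|w_j\|.\tag{9}$$

*For $k\ge2$,*

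$$E_\theta(k)+\frac\varepsilon8D_\theta(k)\le E_\theta(k-1)+CR_\theta(k).\tag{10}$$

*Proof* All dual variables lie in unit balls. Hence $\|w_j\|\le2$, $\|u_i\|\le2\Delta$ and $\sigma_j\le C$. Since $\|x_i^{n+1}-x_i^n\|\le\sum_{j\sim i}\beta_j^n$, we have

$$\|x_i^n-x_i^{n_k}\|\le\sqrt K\sum_{j\sim i}\sigma_j\qquad(n_{k-1}\le n\le n_k).\tag{11}$$

Apply (5) at the last activation of $j$ in the sweep. Together with (11), it provides $\xi_j$ such that

$$A_jx^{n_k}+\xi_j\in\partial h_j^*(y_j^{n_k}),\qquad\|\xi_j\|\le C\sum_{j':\,\operatorname{dist}(j,j')\le2}\sigma_{j'}.$$

By convexity,

$$e_j\le\langle\xi_j+A_ju\mid w_j\rangle,\qquad e_i\le-\sum_{j\sim i}\langle A_{ji}u_i\mid w_j\rangle.$$

These inequalities show that $e_v\le C$, and their weighted sum gives (9).

For (10), take $n$ in sweep $k\ge2$, so that all energies are finite. The increments of $e_i^n$ and $e_j^n$ obey the bounds (6) with $u^n$ in place of $x^n$. Therefore

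$$\sum_v\theta_v^2(e_v^{n+1}-e_v^n)\le\sum_{i\sim j}(\theta_j^2-\theta_i^2)\langle u_i^n\mid A_{ji}^\top\delta_j^n\rangle+\frac12\sum_i\theta_i^2\|(A^\top\delta^n)_i\|^2-\frac X{\gamma_n},$$

where $X=\sum_j\theta_j^2(\beta_j^n)^2$. Set

$$Y=\sum_{j\in J_n}\sum_{i\sim j}(\theta_i-\theta_j)^2\big(\|u_i^n\|^2+(\beta_j^n)^2\big).$$

Since $|\theta_j^2-\theta_i^2|\le2\theta_j|\theta_i-\theta_j|+(\theta_i-\theta_j)^2$, Young's inequality bounds the first term on the right by $\frac\varepsilon{16}X+CY$. For the second term, write

$$\theta_i(A^\top\delta^n)_i=\sum_{j\sim i}A_{ji}^\top(\theta_j\delta_j^n)+\sum_{j\sim i}(\theta_i-\theta_j)A_{ji}^\top\delta_j^n.$$

Summed over $i$, the squared norms of these two parts are at most $X$, by Assumption 2.2, and $\Delta Y$. The second term is thus at most $(\frac12+\frac\varepsilon{16})X+CY$.

The weighted increment is consequently at most $-\frac\varepsilon8X+CY$. Summed over the sweep, $X$ gives $D_\theta(k)$. By (11), and because each term is activated at most $K$ times, $Y$ gives at most $CR_\theta(k)$. $\square$

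### 4.2 Upper Bound

**Proposition 1** *Suppose that Assumptions 1 and 2 hold. Let $r:I\cup J\to[1,+\infty[$ vary by at most 1 along each edge, let $a\ge1$, and set*

$$\theta_v^s=\Big(\frac s{s+r_v^2}\Big)^a,\qquad V(s)=\sum_v(\theta_v^s)^2.$$

*Then, for all integers $k,m\ge1$,*

$$\sum_i(\theta_i^m)^2\|x_i^{n_k}-\hat x_i\|^2\le C\Big(\sum_{l=m}^{m+k-1}V(l)^{-\nu}\Big)^{-1/\nu}.\tag{12}$$

*Proof* Let $\lambda\ge1$ be a constant to be chosen. For $m\le l\le m+k-1$, define

$$F_l=E_{\theta^{\lambda l}}(k+m-l).$$

Thus $F_m$ concerns the last sweep, and earlier sweeps receive wider weights. Fix $l<m+k-1$, and write $s=\lambda(l+1)$, $\theta=\theta^s$ and $\bar\theta=\theta^{s-\lambda}$. Below, $E,D,R$ refer to the weight $\theta$ and the sweep $k+m-l\ge2$. Then $E=F_l+P$, where

$$P=\sum_v(\theta_v^2-\bar\theta_v^2)e_v\ge0.$$

*Step 1: the widening of the weight absorbs $R$.* On the ball of radius 2 around $v$, the function $r$ stays in $[r_v/3,3r_v]$. The values of $\theta$ on this ball are therefore comparable. Differentiating with respect to $r$ gives

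$$\omega_v^2\le C\theta_v^2\frac{r_v^2}{(s+r_v^2)^2}\le\frac C\lambda\theta_v^2.$$

Moreover, since $2a\ge1$,

$$1-\frac{\bar\theta_v^2}{\theta_v^2}\ge1-\frac{(s-\lambda)(s+r_v^2)}{s(s-\lambda+r_v^2)}=\frac{\lambda r_v^2}{s(s-\lambda+r_v^2)}\ge\frac{\lambda r_v^2}{(s+r_v^2)^2}.$$

Hence also $\omega_v^2\le(C/\lambda)(\theta_v^2-\bar\theta_v^2)$. With (8), we get $R\le(C/\lambda)(P+D)$, where $C$ does not depend on $\lambda$. Inequality (10) reads $F_l+P+\frac\varepsilon8D\le F_{l+1}+CR$. We now fix $\lambda$ large enough to obtain

$$F_{l+1}-F_l\ge c(P+D)\ge c(R+D).\tag{13}$$

*Step 2: a Riccati inequality.* Nearby values of $\theta$ are comparable, so $|\theta_j^2-\theta_i^2|\le C\theta_j\omega_i$ for $i\sim j$. The Cauchy–Schwarz inequality applied to (9) yields

$$E^2\le C\Big(\sum_j\theta_j^2\|w_j\|^2\Big)(D+R).$$

The sum in parentheses is at most $CV(s)^\nu E^{1-\nu}$. For $\alpha=0$, this follows from $\|w_j\|\le2$. For $\alpha>0$, it follows from (8) and Hölder's inequality, since $2/(1+1/\alpha)=1-\nu$. As $F_l\le E$, we deduce from (13) that

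$$F_{l+1}\ge F_l(1+t_l),\qquad t_l=c\,\big(F_l/V(s)\big)^\nu.$$

*Step 3: summation.* We may assume $F_m>0$, since otherwise the left side of (12) vanishes. The bound $e_v\le C$ gives $F_l\le CV(\lambda l)$, so $t_l\le C$ and $(1+t_l)^{-\nu}\le1-ct_l$. Consequently,

$$F_l^{-\nu}-F_{l+1}^{-\nu}\ge c\,V(\lambda(l+1))^{-\nu}.$$

Sum over $l$ and add the inequality $F_m^{-\nu}\ge cV(\lambda m)^{-\nu}$. This gives $F_m^{-\nu}\ge c\sum_{l=m}^{m+k-1}V(\lambda l)^{-\nu}$. We conclude using (8) and $\theta^l\le\theta^{\lambda l}\le\lambda^a\theta^l$. $\square$

### 4.3 Lower Bound

We first show that a small initial dual subgradient slows down every run. This subsection does not use the upper bound on $B_{j,n}$.

**Lemma 2** *Suppose that each $A_j$ is a nonzero row vector, that $y^0=0$, and that $\zeta_j\in\partial h_j^*(0)-A_jx^0$ for all $j$. Every admissible run satisfies*

$$\|x^n-x^0\|^2\le\frac{2Kk}\varepsilon\sum_j\frac{\zeta_j^2}{\|A_j\|^2}\qquad(n\le n_k).$$

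*Proof* Let $Z$ be the last sum, and let $D=\sum_{n'<n}\sum_j(\beta_j^{n'})^2$. By (1), convexity and (7),

$$\Phi(0)+\langle\zeta\mid y^n\rangle+\tfrac12\|x^n-x^0\|^2\le\Phi(y^n)\le\Phi(0)-\frac\varepsilon4D.$$

Each term has been activated at most $Kk$ times, and $|\delta_j^{n'}|\le\beta_j^{n'}/\|A_j\|$. Thus $|\langle\zeta\mid y^n\rangle|\le\sqrt{KkZD}\le\frac\varepsilon4D+KkZ/\varepsilon$, which proves the claim. $\square$

Let $H$ be a finite connected graph with vertex set $J$, at least two vertices, degrees at most $\Delta^2$, and a root $j_0$. Let $\pi_j\in\,]0,1]$ be weights with $\pi_{j'}\ge2^{-\Delta}\pi_j$ for neighbors $j,j'$. For an edge $e=\{j,j'\}$, set $\pi_e=\min(\pi_j,\pi_{j'})$. For $\mu>0$, define

$$\mathcal Q_\mu(\varphi)=\sum_{e=\{j,j'\}}\pi_e^2(\varphi_j-\varphi_{j'})^2+\mu\sum_j\pi_j^2\varphi_j^2,\qquad\operatorname{cap}(\mu)=\min_{\varphi_{j_0}=1}\mathcal Q_\mu(\varphi).$$

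Finally, let $\tau_j=\pi_j^{1+1/\alpha}$ if $\alpha>0$, and $\tau_j=0$ if $\alpha=0$.

**Proposition 2** *There is $c_1>0$, depending only on $\Delta,K,\varepsilon$, with the following property. If $k\ge1$ and $\sum_j\tau_j\le c_1\operatorname{cap}(1/k)$, there is a problem (2) such that:*

1. *its variables are one scalar $x_e$ per edge of $H$ and one further scalar $x_*$;*
2. *term $j$ involves the edges at $j$, and also $x_*$ if $j=j_0$, with coefficients in $[-1,1]$;*
3. *all $f_i$ vanish, the data lie in $[-1,1]$, and the $h_j$ are as in Assumption 1, with $h_j=\pi_j|\cdot|$ if $\alpha=0$;*
4. *every admissible run from $y^0=0$ satisfies $|x_*^n-\hat x_*|^2\ge c\operatorname{cap}(1/k)$ for all $n\le n_k$.*

*Proof* Take $c_1\le1/8$, and set $\mu=8c_1/k$ and $\chi=\operatorname{cap}(\mu)$. Then $\chi\ge8c_1\operatorname{cap}(1/k)$, so $\sum_j\tau_j\le\chi/8$. Testing with the function equal to 1 at $j_0$ and 0 elsewhere gives $\chi\le(\Delta^2+1)\pi_{j_0}^2$. Hence $\varrho=\sqrt{\chi/(8\Delta^2)}$ is at most $\pi_{j_0}$. Give the two endpoints of each edge $e$ opposite signs $s_{je}=\pm1$, and define

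$$A_jx=\frac1{\pi_j}\Big(\sum_{e\ni j}s_{je}\pi_ex_e+\mathbf 1_{j=j_0}\,\varrho\,x_*\Big).$$

The coefficients lie in $[-1,1]$, and $\|A_j\|\ge2^{-\Delta}$.

Let $\varphi$ minimize $\mathcal Q_\mu(\varphi)+\sum_j\tau_j(1-\varphi_j)^2+\varrho^2(1-\varphi_{j_0})^2$. By truncation, $0\le\varphi\le1$. Comparison with the zero function gives

$$\chi\varphi_{j_0}^2\le\mathcal Q_\mu(\varphi)\le\sum_j\tau_j+\varrho^2\le\chi/4.\tag{14}$$

Set $\hat y_j=\pi_j(1-\varphi_j)$ and $\tilde x=A^\top\hat y$. The data lie in $[-1,1]$, and (14) shows that $\tilde x_*=\varrho(1-\varphi_{j_0})\ge\varrho/2$. Define $h_j$ by

$$h_j^*(y)=\frac{\tau_j}{2\pi_j^2}(y-\hat y_j)^2+\iota_{[-\pi_j,\pi_j]}(y).$$

Each $h_j$ is 1-Lipschitz. If $\alpha>0$, then $h_j'(z)$ is the projection of $\hat y_j+\pi_j^{1-1/\alpha}z$ onto $[-\pi_j,\pi_j]$, so

$$|h_j'(z)-h_j'(z')|\le\pi_j\min\big(2,\pi_j^{-1/\alpha}|z-z'|\big)\le2|z-z'|^\alpha.$$

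Since $\hat y_j$ minimizes $h_j^*$, we have $\hat y_j\in\partial h_j(0)$. By (3), $\hat x=0$.

The optimality condition for $\varphi$ gives

$$\pi_jA_j\tilde x=\sum_{e=\{j,j'\}}\pi_e^2(\varphi_{j'}-\varphi_j)+\mathbf 1_{j=j_0}\varrho^2(1-\varphi_{j_0})=\mu\pi_j^2\varphi_j-\tau_j(1-\varphi_j).$$

As $x^0=\tilde x$, Lemma 2 applies with $\zeta_j=-\tau_j\hat y_j/\pi_j^2-A_j\tilde x=-\mu\pi_j\varphi_j$. By (14), $\|\zeta\|^2\le\mu\chi/4$. Thus

$$\|x^n-\tilde x\|^2\le4^{\Delta+1}Kc_1\chi/\varepsilon\qquad(n\le n_k).$$

For $c_1$ small enough, this is at most $\varrho^2/16$. Then $|x_*^n|^2\ge\varrho^2/16\ge c\operatorname{cap}(1/k)$. $\square$

**Lemma 3** *Consider an infinite connected graph of bounded degree with weights as above. Suppose that $\mathcal Q_0(\varphi)\ge\kappa\varphi_{j_0}^2$ for some $\kappa>0$ and all finitely supported $\varphi$. Fix $\mu>0$ and an increasing exhaustion by finite connected induced subgraphs. Then $\operatorname{cap}(\mu)\ge\kappa/2$ on all but finitely many of them.*

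*Proof* Otherwise, a subsequence of the minimizers, which take values in $[0,1]$, converges pointwise to some $\varphi$ with $\varphi_{j_0}=1$ and $\mathcal Q_\mu(\varphi)\le\kappa/2$. In particular, $\sum_j\pi_j^2\varphi_j^2$ is finite. Hence $\mathcal Q_0(\varphi-\varphi\mathbf 1_U)\le C\sum_{j\notin U}\pi_j^2\varphi_j^2$ tends to zero as the finite set $U$ exhausts the graph. The hypothesis therefore extends to $\varphi$, a contradiction. $\square$

### 4.4 Sharp Rates on Grids

For a box $Q$ as in Definition 1, set

$$W(l)=\prod_{p=1}^d\min(N_p,\sqrt l),\qquad S(k)=\sum_{l=1}^k\frac1{W(l)}.$$

**Theorem 1** *Let $\alpha=0$, $o\in Q$ and $k\ge1$.*

1. *For every grid problem on $Q$ and every admissible run,*
$$\|x_o^{n_k}-\hat x_o\|^2\le C/S(k).$$
*Moreover, the mean of $\|x_i^{n_k}-\hat x_i\|^2$ over the window $\{i\in Q:\|i-o\|_\infty\le\sqrt k\}$ is at most $C/k$.*
2. *Suppose that $\Delta\ge2d+1$ and $\max_pN_p\ge4$. There is a grid problem on $Q$, with scalar variables, $f_i=0$, $h_j=|\cdot|$ and data in $[-1,1]$, for which every admissible run from $y^0=0$ satisfies*
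$$|x_o^n-\hat x_o|^2\ge c/S(k)\qquad(n\le n_k).$$

*Proof* Apply Proposition 1 with $a=d$, $r_i=1+\|i-o\|_\infty/\Delta$ and $r_j=\min_{i\sim j}r_i$. For each integer $q\ge0$, at most $C2^{qd}W(l)$ vertices satisfy $r_v\le2^q\sqrt l$. Summing over dyadic shells gives $V(l)\le CW(l)$. With $m=1$ we obtain, for any $\alpha\in[0,1[$,

$$\|x_o^{n_k}-\hat x_o\|^2\le C\Big(\sum_{l=1}^kW(l)^{-\nu}\Big)^{-1/\nu}.\tag{15}$$

For $\alpha=0$ this is the first claim. For the window, take $m=k$. The right side of (12) is then at most $CW(k)/k$. The window contains at least $W(k)$ sites, on which $\theta^k\ge5^{-d}$.

For the second part, let $H$ be the nearest-neighbor graph of $Q\cap(o+2\mathbb Z^d)$, with root $o$ and $\pi\equiv1$. It has at least two vertices and is a product of paths with $N_p'\ge N_p/3$ vertices. In Proposition 2, place $x_e$ at the midpoint of $e$ and $x_*$ at $o$. Leave the other sites uncoupled. This is a grid problem, so it suffices to show that $1/\operatorname{cap}(1/k)\le CS(k)$.

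If $L$ is the Laplacian of $H$, then

$$\frac1{\operatorname{cap}(1/k)}=\big((L+k^{-1}\mathrm{Id})^{-1}\big)_{oo}=\int_0^\infty e^{-t/k}(e^{-tL})_{oo}\,dt.$$

A path with $N'$ vertices has Laplacian eigenvalues $4\sin^2(\pi q/2N')\ge4q^2/N'^2$, for $0\le q<N'$. Its unit eigenvectors have squared entries at most $2/N'$, and equal to $1/N'$ for $q=0$. The diagonal of its heat kernel is thus at most

$$\frac1{N'}+\frac2{N'}\sum_{q\ge1}e^{-4tq^2/N'^2}\le\frac1{N'}+\frac1{\sqrt t}.$$

The heat kernel of $H$ is the product of those of its factors, so $(e^{-tL})_{oo}\le\min(1,4^d/W(t))$. Since $W$ is nondecreasing, the integral is at most $1+C\sum_{l\ge1}e^{-l/k}/W(l)\le CS(k)$. $\square$

**Remark 2** The table of Sect. 1 follows by splitting $S(k)$ at the squared side lengths. For a signal, $S(k)$ is of order $\sqrt k+k/N$. For an image, it is of order $\log(1+k)+k/N^2$. For a video, the indices between $T^2$ and $N^2$ contribute at most $2(\log N)/T$ if $T\le N$, and at most $2T/N^2$ if $T\ge N$. In the stated range, $S(k)$ is therefore of order $1+k/(N^2T)$. The worst-case number of sweeps needed for a small pixelwise accuracy $\eta$ is then of exact order $N^2T/\eta^2$.

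We next determine how much smoothness removes the dependence on the size.

**Theorem 2** *Let $\alpha\in[0,1[$ and $\Delta\ge2d+1$. Let $\mathcal E_k$ be the supremum of $\|x_o^{n_k}-\hat x_o\|^2$ over all $d$-dimensional boxes, sites, grid problems and admissible runs. Then $\mathcal E_k\to0$ if and only if $\alpha\ge\alpha_d=(d-2)/(d+2)$. More precisely,*

$$\mathcal E_k\le Ck^{d/2-1/\nu}\ \text{ if }\alpha>\alpha_d,\qquad\mathcal E_k\le C\big(\log(1+k)\big)^{-d/2}\ \text{ if }\alpha=\alpha_d,\qquad\mathcal E_k\ge c\ \text{ if }\alpha<\alpha_d.$$

*Proof* The condition $\alpha\ge\alpha_d$ is equivalent to $d\nu\le2$. The upper bounds follow from (15) and $W(l)\le l^{d/2}$.

Let $\alpha<\alpha_d$, so that $d\ge3$. The case $\alpha=0$ follows from Theorem 1 on large cubes. If $\alpha>0$, we can choose $b$ with $d\alpha/(1+\alpha)<b<(d-2)/2$. On $\mathbb Z^d$, rooted at 0, set $\pi_j=\pi_0(1+\|j\|_1)^{-b}$ with $\pi_0\in\,]0,1]$. Then $\sum_j\tau_j\le C\pi_0^{1+1/\alpha}$.

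There is a unit flow $F$ from 0 to infinity with $|F_e|\le C(1+\|j\|_1)^{1-d}$ for $e\ni j$. It is obtained by averaging lattice paths that follow a uniformly random ray [13, Sect. 2.5]. Since $2b<d-2$, we have $\sum_eF_e^2/\pi_e^2\le C\pi_0^{-2}$. Summation by parts and the Cauchy–Schwarz inequality give $\mathcal Q_0(\varphi)\ge c\pi_0^2\varphi_0^2$ for finitely supported $\varphi$.

By Lemma 3, for each $k$ some cube has $\operatorname{cap}(1/k)\ge c\pi_0^2$. As $1+1/\alpha>2$, we can fix $\pi_0$ independently of $k$ so that the hypothesis of Proposition 2 holds. Placing the variables on a grid as in Theorem 1 gives $\mathcal E_k\ge c$. $\square$

**Remark 3** For videos, the threshold is $\alpha=1/5$, which corresponds to Lipschitz penalties behaving like $|\cdot|^{6/5}$ near the origin. The exponent $1+\alpha_d=2d/(d+2)$ is also critical in the regularity theory of the parabolic $p$-Laplace equation [8].

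### 4.5 General Graphs

**Theorem 3** *Let $\alpha=0$. Let $\mathcal G$ be an infinite connected bipartite graph of sites and terms, with degrees at most $\Delta$, and let $o$ be a site. Consider all problems satisfying Assumption 1 on finite subgraphs of $\mathcal G$ containing $o$, and all admissible runs. Then*

$$\lim_{k\to\infty}\ \sup\ \frac1k\sum_{l=1}^k\|x_o^{n_l}-\hat x_o\|^2=0$$

*if and only if $\mathcal G$ is recurrent.*

*Proof* Suppose that $\mathcal G$ is recurrent, and let $\eta>0$. Choose $\varphi$ with values in $[0,1]$ and finite support $U$, such that $\varphi_o=1$ and $\mathcal D(\varphi)\le\eta$. Then choose $\theta$ with values in $[0,1]$ and finite support $U'$, equal to 1 within distance 2 of $U$, such that $\mathcal D(\theta)\le\eta^2/|U|$.

Apply (9) to $\varphi$. We have $|\varphi_j^2-\varphi_i^2|\le2\varphi_i|\varphi_j-\varphi_i|+(\varphi_j-\varphi_i)^2$, and $u_i,w_j$ are bounded. By (8) and Young's inequality, the last sum in (9) is at most $\frac12E_\varphi(l)+C\eta$. Hence

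$$\|x_o^{n_l}-\hat x_o\|^2\le2E_\varphi(l)\le C\sqrt{|U|\,D_\theta(l)}+C\eta.$$

Lemma 1 also gives $R_\theta(l)\le C\mathcal D(\theta)$ and $E_\theta(1)+D_\theta(1)\le C|U'|$. Summing (10), we get $\sum_{l\le k}D_\theta(l)\le C(|U'|+k\mathcal D(\theta))$. The averaged squared error is thus at most $C\eta+C\sqrt{|U||U'|/k}$. This bound is independent of the problem and of the run, and $\eta$ is arbitrary.

Suppose now that $\mathcal G$ is transient. Join two terms when they share a site, take $j_0\sim o$, and set $\pi\equiv1$. The resulting graph is connected and has degrees at most $\Delta^2$. Extend a finitely supported $\varphi$ from the terms to $\mathcal G$ by giving each site the value of one adjacent term. Then $\mathcal D(\varphi)\le\Delta\,\mathcal Q_0(\varphi)$, so the hypothesis of Lemma 3 holds. For every $k$, Proposition 2 therefore provides a problem in which $|x_*^n-\hat x_*|$ exceeds a positive constant independent of $k$ for all $n\le n_k$.

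Store each $x_e$ as a component at a site shared by the two ends of $e$, and store $x_*$ at $o$. Then $\|A_{ji}\|\le\sqrt\Delta$. Multiply $A$ and $\tilde x$ by $\Delta^{-1/2}$ to meet Assumption 1. A run for the rescaled problem corresponds to a run for the original one with preconditioners $\Delta B_{j,n}$, the primal iterates being scaled by $\Delta^{-1/2}$. Since Proposition 2 uses no upper bound on the preconditioners, the lower bound persists. $\square$

## 5 Application to Video Restoration

### 5.1 Processing One Frame at a Time

The regularizer of [1] combines a range constraint, a semi-local total variation, and $\ell_1$ norms of motion-compensated frame differences. The inner problems solved there concern one frame, the others being fixed. For bounded displacements, weights and outer step sizes, they become grid problems with $d=2$ after rescaling. By Theorem 1, their squared error after $k$ sweeps is $O(1/\log(1+k))$ at every pixel. Its mean is $O(1/k)$ on every window of radius $\sqrt k$. Both bounds are independent of the frame size.

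### 5.2 Processing the Whole Sequence

The operators in Proposition 2 were built for the proof. We now show that size independence also fails for the motion operators of [1], when the proximity operator is computed over a whole sequence.

Consider periodic $N\times N$ frames $x_0,\dots,x_T$ with $N>T\ge1$, and the function

$$g(x)=\iota_{[0,1]^{(T+1)N^2}}(x)+\sum_{t=1}^T\|x_t-M_tx_{t-1}\|_1.\tag{16}$$

Here $M_t$ displaces an image along a motion field, using bilinear interpolation. The computation of $\operatorname{prox}_g$ has the form (2), with the range constraint in the $f_i$ and one term $h_j=|\cdot|$ per pixel of each frame $t\ge1$.

**Proposition 3** *There are motion fields, with displacements of at most one pixel per frame in each direction, and data in $[-1,1]$, with the following property. For every admissible run from $y^0=0$ computing $\operatorname{prox}_g(\tilde x)$, the error at pixel $(0,0)$ of frame 0 is at least $1/120$ after any number $k\le\varepsilon T^2/(480K)$ of sweeps.*

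*Proof* Suppose first only that each $M_t$ is doubly stochastic. Let $q_0$ be the unit impulse at $(0,0)$, and set

$$q_t=M_tq_{t-1},\qquad\Lambda=\sum_{t=0}^T\|q_t\|_\infty\ge1.$$

Each $q_t$ is a probability vector. Choose $\tilde x_t=\Lambda^{-1}(1-t/T)q_t$ for $t<T$, and $\tilde x_T=-\mathbf 1$.

Let $\hat y_t=-\Lambda^{-1}\big(\sum_{t'<t}\|q_{t'}\|_\infty\big)\mathbf 1$, whose entries lie in $[-1,0]$. For $t<T$, we have $(A^\top\hat y)_t=\Lambda^{-1}\|q_t\|_\infty\mathbf 1\ge\tilde x_t$. Also, $(A^\top\hat y)_T=\hat y_T\ge\tilde x_T$. Hence (3) holds with $\hat x=0$.

The first iterate is $x_t^0=\Lambda^{-1}(1-t/T)q_t$ for all $t\le T$. Therefore

$$\|Ax^0\|^2=\frac1{\Lambda^2T^2}\sum_{t=1}^T\|q_t\|^2\le\frac1{\Lambda T^2}.$$

All rows of $A$ have norm at least 1. By Lemma 2 with $\zeta=-Ax^0$, we have $\|x^{n_k}-x^0\|\le1/(2\Lambda)$ as long as $k\le\varepsilon T^2/(8K\Lambda)$. The error at the chosen pixel starts at $1/\Lambda$, so it remains at least $1/(2\Lambda)$. It remains to find a motion with $\Lambda\le60$.

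Use successive cycles with parameters $m=2,4,8,\dots$, truncated at time $T$. A cycle has three phases of $m^2$ frames each.

- In the first and third phases, the image moves by $(\frac12,\frac12)$ per frame.
- In the second, row $i$ moves horizontally by one pixel per frame during $m\,(i\bmod m)$ frames, and then rests.

These operators are doubly stochastic. Since $N>T$, the support of $q_t$ does not wrap around, and we may compute on $\mathbb Z^2$.

Let $b$ be the binomial distribution with parameters $m^2$ and $1/2$. One cycle transfers from $(i_0,j_0)$ to $(i,j)$ the mass

$$\sum_{i'}b(i-i')\,b(i'-i_0)\,(b*b)\big(j-j_0-m\,(i'\bmod m)\big).\tag{17}$$

Both $b$ and $b*b$ are unimodal probability vectors bounded by $1/m$. Such a vector gives mass at most $2/m$ to each residue class modulo $m$, because its superlevel sets are intervals. Bounding the first factor by $1/m$ and grouping the indices $i'$ by residue, we see that (17) is at most $4/m^3$.

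Thus $\|q_t\|_\infty\le4\cdot8^{-\ell}$ from the end of cycle $\ell$ onward. Cycle $\ell$ lasts $3\cdot4^\ell$ frames, so

$$\Lambda\le12+\sum_{\ell\ge1}3\cdot4^{\ell+1}\cdot4\cdot8^{-\ell}=60.\qquad\square$$

**Remark 4** For a uniform translation by $(\frac12,\frac12)$ per frame, $\|q_t\|_\infty\le1/t$ for $t\ge1$, so $\Lambda\le2+\log T$. The same proof gives an error of order at least $1/\log T$ during order $T^2/\log T$ sweeps.

## 6 Conclusion

We have determined the worst-case pixelwise rate of the dual block-coordinate forward-backward algorithm for Lipschitz local terms on grids. Convergence is uniform in the size of the data in dimensions one and two. In dimension three, no admissible order or preconditioner achieves this, although the error remains small in local mean square. Lipschitz penalties with $\frac15$-Hölder gradients restore uniformity.

The lower bounds concern worst cases and make no claim about plain total variation. Inertial and multigrid schemes fall outside (4). It remains open whether the last iterate, rather than the time average, converges uniformly on every recurrent graph.

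## References

1. Abboud, F., Chouzenoux, E., Pesquet, J.C., Chenot, J.H., Laborelli, L.: Dual block-coordinate forward-backward algorithm with application to deconvolution and deinterlacing of video sequences. *J. Math. Imaging Vis.* **59** (2017)
2. Abboud, F., Stamm, M., Chouzenoux, E., Pesquet, J.C., Talbot, H.: Distributed algorithms for scalable proximity operator computation and application to video denoising. *Digit. Signal Process.* **128** (2022)
3. Amir, G., Nazarov, F., Peres, Y.: Convergence rate of $\ell^p$-energy minimization on graphs: sharp polynomial bounds and a phase transition at $p=3$. arXiv:2508.19411 (2025)
4. Aronson, D.G.: Bounds for the fundamental solution of a parabolic equation. *Bull. Am. Math. Soc.* **73** (1967)
5. Bauschke, H.H., Combettes, P.L.: *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, New York (2011)
6. Beck, A., Tetruashvili, L.: On the convergence of block coordinate descent type methods. *SIAM J. Optim.* **23** (2013)
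7. Chambolle, A., Pock, T.: A remark on accelerated block coordinate descent for computing the proximity operators of a sum of convex functions. *SMAI J. Comput. Math.* **1** (2015)
8. DiBenedetto, E.: *Degenerate Parabolic Equations*. Springer, New York (1993)
9. Gallay, T., Slijepčević, S.: Distribution of energy and convergence to equilibria in extended dissipative systems. arXiv:1212.1573 (2012)
10. Grigor'yan, A.: Analytic and geometric background of recurrence and non-explosion of the Brownian motion on Riemannian manifolds. *Bull. Am. Math. Soc.* **36** (1999)
11. Hong, M., Wang, X., Razaviyayn, M., Luo, Z.Q.: Iteration complexity analysis of block coordinate descent methods. *Math. Program.* **163** (2017)
12. Louchet, C., Moisan, L.: Total variation as a local filter. *SIAM J. Imaging Sci.* **4** (2011)
13. Lyons, R., Peres, Y.: *Probability on Trees and Networks*. Cambridge University Press (2016)
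14. Pang, C.H.J.: Distributed deterministic asynchronous algorithms in time-varying graphs through Dykstra splitting. *SIAM J. Optim.* **29** (2019)
15. Rebeschini, P., Tatikonda, S.: Locality in network optimization. *IEEE Trans. Control Netw. Syst.* **6** (2019)
16. Shin, S., Anitescu, M., Zavala, V.M.: Exponential decay of sensitivity in graph-structured nonlinear programs. *SIAM J. Optim.* **32** (2022)
17. Struwe, M.: On the evolution of harmonic maps in higher dimensions. *J. Differ. Geom.* **28** (1988)
18. Sun, R., Hong, M.: Improved iteration complexity bounds of cyclic block coordinate descent for convex problems. arXiv:1512.04680 (2015)
19. Woess, W.: *Random Walks on Infinite Graphs and Groups*. Cambridge University Press (2000)
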